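# A $\log\log n$ Threshold for Finding Causal Emergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain shows *causal emergence* if merging some of its states increases its effective information, which measures how well an intervention on the present state controls the next one. The best merging is usually sought with greedy, spectral or neural heuristics that carry no guarantee. We determine how well it can be approximated. For every $n$-state chain whose optimum is at least one nat, a deterministic polynomial-time algorithm comes within a factor $O(\log\log n)$ of the optimum. Under the randomized exponential time hypothesis this factor is optimal. In fact, no polynomial-time algorithm can distinguish chains with no causal emergence from chains in which merging multiplies the effective information by $\Omega(\log\log n)$. We also prove, without any complexity assumption, that $\log\log n$ is the order of the worst ratio between channel capacity and the best effective information, among chains of capacity at least one nat.

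## 1 Introduction

Many learning problems ask for a coarse description of a system that remains useful for acting on it. Chalupka et al. (2015) learn macro-variables from images by grouping inputs with the same causal effect. Rubenstein et al. (2017) and Beckers and Halpern (2019) study when one causal model is an abstraction of another. Hoel et al. (2013) give a numerical objective for choosing among coarse descriptions: intervene uniformly at random on the coarse state, and measure the information that the next coarse state carries about the intervention. This quantity is the *effective information*. It can increase when states are merged, because merging changes the distribution of the intervention. Such an increase is called *causal emergence*.

Finding the merging with the most effective information is the basic computational task of this theory (Yuan et al., 2024). Klein and Hoel (2020) search greedily, and Griebenow et al. (2019) use spectral clustering. Zhang and Liu (2023) and Yang et al. (2025) train neural encoders for continuous versions of the task. As far as we know, no method has an approximation guarantee, and no hardness result is available. A related question goes back to Hoel (2017), who observes that channel capacity bounds the effective information of every coarse description and gives examples that attain the bound. How far below capacity the optimum can lie has not been determined.

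We answer both questions for finite chains and arbitrary partitions of their states. Our contributions are the following.

- We give a deterministic polynomial-time algorithm that finds a partition with effective information $\Omega\big(C/(1+\ln(\ln n/C))\big)$, where $C$ is the channel capacity. This is an $O(\log\log n)$-approximation whenever the optimum is at least one nat.
- We construct chains in which every partition falls short of capacity by a factor $\Omega(\log\log n)$.
- Assuming the randomized exponential time hypothesis, we show that no polynomial-time algorithm achieves a factor $o(\log\log n)$. It is hard even to decide whether any causal emergence is present, and to estimate its amount within $(\log n)^{1-\varepsilon}$ nats.

Section 2 contains the definitions. Section 3 gives the algorithmic result and Section 4 the two lower bounds. Section 5 discusses earlier work and the origin of the techniques, and Section 6 discusses the scope of the results. All proofs are in the appendices.

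## 2 Formal Setting

Logarithms are natural unless a base is shown. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $h$ for the binary entropy function. A *chain* is a stochastic matrix $W$ on $[n]=\{1,\dots,n\}$, $n\ge2$, given as a table of rational numbers. Its row $x$ is $W_x$, and $W(x,D)=\sum_{y\in D}W(x,y)$.

### 2.1 Effective Information and Causal Emergence

A *coarse-graining* is a partition $\pi$ of $[n]$ into nonempty blocks, and $\pi(y)$ is the block containing $y$. The intervention $do(A=B)$, for a block $B$, draws the present state $X$ uniformly from $B$. The next state is $Y\sim W_X$, and the next coarse state is $A'=\pi(Y)$.

**Definition 1 (Effective Information; Hoel et al., 2013; Hoel, 2017).** If $\pi$ has $k$ blocks, then
$$\mathrm{EI}(W,\pi)=H\big(A'\mid do(A\sim\text{uniform})\big)-\frac1k\sum_{B\in\pi}H\big(A'\mid do(A=B)\big).$$
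We write $\mathrm{EI}(W)$ when all blocks are singletons, and $\mathrm{EI}^*(W)=\max_\pi \mathrm{EI}(W,\pi)$. The *causal emergence* of $W$ is $\mathrm{EI}^*(W)-\mathrm{EI}(W)$.

The subtracted average is a causal entropy, and so equals the conditional entropy of $A'$ given $A$ after the randomized intervention (Simoes et al., 2024). This gives the familiar form
$$\mathrm{EI}(W,\pi)=I(A;A'),\qquad A\text{ uniform on the blocks of }\pi, \tag{1}$$
which we use throughout. Under this intervention each state has probability at most $1/k$ of being the present state.

**Example 2 (Hoel, 2017).** Let states $1,\dots,7$ move uniformly among themselves, and let state $8$ stay fixed. Then $\mathrm{EI}(W)=h(1/8)\approx0.38$. Merging the first seven states raises this to $\ln2\approx0.69$.

### 2.2 Channel Capacity and the Hardness Assumption

The *capacity* $C(W)$ is the maximum of $I(X;Y)$ over all distributions of $X$. By (1) and data processing,
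$$\mathrm{EI}(W)\le \mathrm{EI}^*(W)\le C(W)\le\ln n. \tag{2}$$

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{cm})$ (see Impagliazzo et al., 2001). Only Theorem 14 and its consequences depend on it.

## 3 Finding a Coarse-Graining

This section first shows how a channel code yields a coarse-graining. It then states the guarantee obtained from a suitable code.

### 3.1 From Codes to Coarse-Grainings

A partition determines both the interventions and the resolution at which their effects are read. These two roles can be separated at the cost of a constant factor, as long as there are about as many interventions as readings.

**Lemma 3 (Codes Give Coarse-Grainings).** *Let $K\subseteq[n]$ be nonempty, and let $\mathcal D$ be a partition of $[n]$ into at most $|K|+1$ parts. Let $\pi$ consist of the singletons of $K$ and the nonempty sets $D\setminus K$ with $D\in\mathcal D$. If $X$ is uniform on $K$ and $Y\sim W_X$, then*
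$$\mathrm{EI}(W,\pi)\ge\tfrac13\, I\big(X;\mathcal D(Y)\big).$$

### 3.2 The Approximation Guarantee

The algorithm computes an input distribution that achieves a constant fraction of capacity. It groups the resulting likelihood ratios into scales, builds a code for each scale, and returns the best of the associated partitions.

**Theorem 4 (Approximation).** *There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a chain of capacity $C>0$, returns a partition $\pi$ with*
$$\mathrm{EI}(W,\pi)\ \ge\ \frac{c_0\,C}{1+\ln(\ln n/C)}.$$
*In particular, if $\mathrm{EI}^*(W)\ge1$, then $\mathrm{EI}(W,\pi)\ge c_0\,\mathrm{EI}^*(W)/(1+\ln\ln n)$.*

The choice of one nat is not essential. The factor remains $O(\log\log n)$ whenever the optimum is at least $(\log n)^{-O(1)}$.

## 4 Limits of Coarse-Graining

We first construct chains that carry comparable amounts of information at many scales, and give a condition under which no partition can use more than a few of them. We then encode satisfiability in the question of whether one partition can use all the scales. A last modification removes all causal emergence from the unsatisfiable instances.

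### 4.1 Chains with Information at Many Scales

**Definition 5 (View System).** Fix integers $L\ge1$, $T\ge3$ and $G\ge T^{2^L}$. For $j\in[L]$ put
$$T_j=T^{2^j},\qquad R_j=T_j\lceil20\ln G\rceil .$$
A *view system* consists of a set $\mathcal X$ of at most $G$ *inputs* and, for each $j\in[L]$, a set $\mathcal V_j$ of at most $G$ *views* with a stochastic matrix $V_j$ from $\mathcal X$ to $\mathcal V_j$.

The system is *spread* if, for every $j$ and every $S\subseteq\mathcal V_j$ with $|S|\le LR_j$, at most $T_j^2$ inputs $x$ satisfy $V_j(x,S)>1/L$.

In the associated chain, an input reveals a hash of one of its views.

**Definition 6 (Hashed Chain).** Given a view system, put
$$M=G^5,\qquad w_j=\frac{2^{L-j}}{2^L-1},\qquad n=(2^L-1)\,T_L\,G^{100}.$$
Choose functions $g_{j,i}:\mathcal V_j\to[T_j]$ for $j\in[L]$ and $i\in[M]$. Give each of the $n$ states a label $(j,i,z)$ with $z\in[T_j]$, so that each label is carried by exactly $nw_j/(MT_j)$ states. Identify $\mathcal X$ with an arbitrary subset of the states.

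From $x\in\mathcal X$, the *hashed chain* $W^0$ draws a scale $J$ with probabilities $w_j$, a view $U\sim V_J(x,\cdot)$, and a uniform index $i\in[M]$. It then moves to a uniformly random state with label $(J,i,g_{J,i}(U))$. All other rows of $W^0$ are uniform on $[n]$.

Note that $2^{-j}\le w_j\le2^{1-j}$ and $G^{100}\le n\le G^{102}$. Every entry of $W^0$ is at most $T_L/n$.

Call the functions $g_{j,i}$ *balanced* if the following holds for every $j$ and every $S\subseteq\mathcal V_j$ with $|S|\le R_j$: for all but at most $M/G^2$ indices $i$, the function $g_{j,i}$ takes each value at most $2R_j/T_j$ times on $S$.

**Lemma 7.** *Independent uniformly random functions $g_{j,i}$ are balanced with probability $1-o(1)$ as $G\to\infty$.*

**Proposition 8 (Few Scales Can Be Used).** *If the view system is spread and the functions are balanced, then $\mathrm{EI}^*(W^0)\le23\ln T$.*

**Remark 9 (Intuition for Proposition 8).** Scale $j$ can contribute $w_j\ln T_j\approx\ln T$ nats. A partition with $k$ blocks collects little of this if $\ln k\ll\ln T_j$, since it has too few interventions. It also collects little if $k\gg T_j^2$. In that case spreadness forces the interventions to use so many views that a hash value no longer identifies one, and merging hash values destroys the partial information they carry. Only a bounded number of scales lie between these two extremes.

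### 4.2 The Gap to Channel Capacity

Capacity collects information from all $L$ scales. Taking each view to be the input itself therefore shows that the comparison with capacity in Theorem 4 is sharp.

**Theorem 10 (Gap to Capacity).** *Every chain with $C(W)\ge1$ satisfies $C(W)\le c_0^{-1}(1+\ln\ln n)\,\mathrm{EI}^*(W)$. For infinitely many $n$ there is a chain with $C(W)\ge1$ and $C(W)=\Omega(\ln\ln n)\cdot\mathrm{EI}^*(W)$.*

### 4.3 Hiding a Good Coarse-Graining

For the hardness result, the inputs are a random sample of the $b$-cliques of a graph, and a view is a random tuple of vertices of the input. A large clique supplies many inputs that share a small set of views at every scale. The next lemma limits such sharing when there is no large clique.

**Lemma 11 (Counting Cliques from Their Views).** *Let $\mathcal F$ be a nonempty family of $b$-cliques in a graph with clique number at most $\omega$. Let $(Z_1,\dots,Z_b)$ be a uniformly random member of $\mathcal F$, listed in uniformly random order. For $1\le a\le b$,*
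$$\ln\big(b!\,|\mathcal F|\big)\le\frac ba\,H(Z_1,\dots,Z_a)-\frac{(b-a)^2}{2\omega}.$$

**Proposition 12 (Reduction).** *Fix a rational $\delta\in(0,1/10]$. A randomized algorithm running in time $2^{o(m)}$ maps a 3-CNF formula with $m$ clauses to a hashed chain $W^0$ with $n=2^{o(m)}$ states, where $n\to\infty$ as $m\to\infty$. For large $m$,*
$$L\ge\delta\ln\ln n,\qquad(\ln n)^{1-4\delta}\le\ln T=o(\ln n).$$
*With probability $1-o(1)$:*

1. *if the formula is unsatisfiable, then $\mathrm{EI}^*(W^0)\le23\ln T$;*
2. *if it is satisfiable, then $\mathrm{EI}^*(W^0)\ge\frac{\delta}{15}L\ln T$.*

### 4.4 Hardness of Detecting Causal Emergence

Adding a probability of staying in place favors partitions with many blocks. We use this to make the partition into singletons exactly optimal in the unsatisfiable case.

**Proposition 13 (Removing Emergence).** *Let $n$ exceed a suitable absolute constant. Suppose $W^0$ has at most $n^{0.01}$ non-uniform rows and all its entries are at most $n^{-0.99}$. For $2/\ln n\le\beta\le1/2$, let $W=\beta\,\mathrm{Id}+(1-\beta)W^0$. Then:*

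1. $|\mathrm{EI}(W)-\beta\ln n|\le1$;
2. $\mathrm{EI}^*(W)\ge\frac12\mathrm{EI}^*(W^0)-1$;
3. *if $\beta\ln n\ge2\,\mathrm{EI}^*(W^0)+2$, then $\mathrm{EI}^*(W)=\mathrm{EI}(W)$.*

**Theorem 14 (Hardness).** *Assume rETH. For every $\varepsilon\in(0,1)$ there is $c>0$ such that no bounded-error randomized polynomial-time algorithm distinguishes between*
$$\mathrm{EI}^*(W)=\mathrm{EI}(W)\qquad\text{and}\qquad \mathrm{EI}^*(W)\ge c\,(\ln\ln n)\,\mathrm{EI}(W),$$
*even on chains with $\mathrm{EI}(W)\ge(\ln n)^{1-\varepsilon}$.*

The effective information of a given partition can be evaluated efficiently, so an approximation algorithm yields a distinguishing algorithm. Theorems 4 and 14 therefore give the following.

**Corollary 15 (The Threshold).** *Assume rETH. On chains with $\mathrm{EI}^*(W)\ge1$, the best coarse-graining can be approximated in polynomial time within a factor $O(\log\log n)$, but not within a factor $o(\log\log n)$. Causal emergence cannot be approximated in polynomial time within any multiplicative factor, nor within an additive error $(\ln n)^{1-\varepsilon}$ for any fixed $\varepsilon>0$.*

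## 5 Related Work

The objective in Definition 1 is due to Hoel et al. (2013). We use its formulation for arbitrary groupings of the states of a chain (Hoel, 2017). Other versions restrict the groupings, permit further changes to the model, or weight the states within a block differently (Hoel, 2017; Klein and Hoel, 2020). Liu and Zhang (2026) place such theories in a general framework. Zhang et al. (2025) avoid the search over partitions by defining emergence through singular values. Theorem 14 shows that, under rETH, no efficiently computable criterion can agree on all chains with the one based on partitions.

The information bottleneck (Tishby et al., 1999) and information-theoretic co-clustering (Dhillon et al., 2003) also compress variables while preserving mutual information. There the joint distribution is fixed, whereas here it changes with the partition. Barman and Fawzi (2018) determine the approximability of the success probability of a channel code of given size, which is a different objective.

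The proof of Theorem 4 uses random coding with threshold decoding (Shannon, 1957) for large likelihood ratios. For bounded ratios it uses a thresholding argument of the kind found in Bhatt et al. (2021) and Pensia et al. (2024). Those papers show that quantizing weak information about a binary variable can cost a logarithmic factor.

Our reduction belongs to the family of subexponential reductions that exploit collisions between random subsets (Feige and Kogan, 2004; Aaronson et al., 2014). The closest are those for densest subgraph by Braverman et al. (2017), who also argue through conditional entropies, and by Manurangsi (2017). Lemma 11 applies the theorem of Motzkin and Straus (1965) in a way related to the entropy proofs of Turán's theorem by Chao and Yu (2024). We also use random sparsification (Berman and Schnitger, 1992), random functions as samplers (see Zuckerman, 1997), and the blowing-up method (Ahlswede et al., 1976). The new ingredients are the construction that combines these tools across many scales and the argument that makes the finest partition exactly optimal.

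## 6 Discussion and Conclusion

The same factor $\log\log n$ governs how much of the capacity a coarse-graining can lose and how much of the optimum an efficient algorithm must lose. A search for emergent variables can always be given the guarantee of Theorem 4, by adding that algorithm's output to its candidates. A substantially stronger guarantee requires assumptions on the chain.

The results have three limitations. The computational lower bound assumes rETH, and we do not prove NP-hardness. When the optimum is smaller than every inverse power of $\log n$, Theorem 4 gives a larger factor, which we do not claim is optimal. Finally, the hard chains are very large and specially constructed, so they do not predict how heuristics behave on small systems. It would be useful to know the corresponding thresholds for sparse chains and for partitions that are required to commute with the dynamics.

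## Appendix A. Results Used in the Proofs

We use the chain rule, data processing, and the inequalities of Fano and Pinsker (Cover and Thomas, 2006). For any positive distribution $\rho$ on the values of $Y$,
$$I(X;Y)=\mathbb E\,\mathrm{KL}(P_{Y\mid X}\,\|\,\rho)-\mathrm{KL}(P_Y\,\|\,\rho). \tag{3}$$
If $X$ is uniform on $k$ values, then
$$I(X;Y)=\sum_yP(Y=y)\,\big(\ln k-H(X\mid Y=y)\big), \tag{4}$$
and every term of this sum is nonnegative.

We also use the Chernoff and Hoeffding bounds. In particular, a sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

**Theorem A.1 (Motzkin and Straus, 1965).** *In a graph with clique number at most $\omega$, two independent vertices drawn from any common distribution are adjacent with probability at most $1-1/\omega$.*

**Theorem A.2 (Dinur, 2007).** *There are a rational $\varepsilon_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $\kappa\le m(\log m)^{O(1)}$ clauses, with the following properties. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to formulas in which no assignment satisfies more than $(1-\varepsilon_0)\kappa$ clauses.*

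## Appendix B. Proofs for Section 3

**Proof of Lemma 3.** The partition $\pi$ refines $\mathcal D$ and has at most $2|K|+1\le3|K|$ blocks. Let $F$ indicate that $A$ is a singleton of $K$. Since $F$ is a function of $A$,
$$I(A;A')\ge I(A;A'\mid F)\ge\tfrac13\, I(A;A'\mid F=1)\ge\tfrac13\, I\big(X;\mathcal D(Y)\big).\qquad\blacksquare$$

**Proof of Theorem 4.** Put $\Lambda=1+\ln(\ln n/C)\ge1$. All implied constants in this proof are absolute.

Since $C>0$, two rows of $W$ differ. Pinsker's inequality then shows that $\ln(1/C)$ is at most polynomial in the input length. Mutual information is concave in the input distribution, so the ellipsoid method finds in polynomial time a rational distribution achieving at least $C/2$ (Grötschel et al., 1988). Let $p$ be its average with the uniform distribution. By concavity, the mutual information $I_0$ under $p$ is at least $C/4$.

Let $q=pW$. States with $q(y)=0$ are never reached and can be ignored as outputs. Put $r(x,y)=W(x,y)/q(y)$, so that $r(x,y)\le1/p(x)\le2n$. With $\phi(r)=r\ln r-r+1\ge0$,
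$$I_0=\sum_{x,y}p(x)q(y)\,\phi\big(r(x,y)\big). \tag{5}$$

*Case 1: pairs with $r\ge256$ contribute at least $I_0/2$ to (5).*

Let $X\sim p$ and $Y\sim W_X$. Since $\phi(r)\le r\ln r$ for $r\ge1$, we have $\mathbb E[\ln r(X,Y)\,\mathbf 1\{r(X,Y)\ge256\}]\ge I_0/2$. Split the values of $r$ into the intervals $[\theta,\theta^2)$ with $\theta=2^{2^s}$, $s\ge3$. Intervals with $\ln\theta<I_0/8$ contribute at most $I_0/4$ in total, and those with $\theta>2n$ contribute nothing. Only $O(\Lambda)$ intervals remain. Hence one of these thresholds $\theta\in[256,2n]$ satisfies
$$\alpha\ln\theta=\Omega(C/\Lambda),\qquad\text{where }\alpha=P\big(r(X,Y)\ge\theta\big).$$

Let $D_x=\{y:r(x,y)\ge\theta\}$. Then $q(D_x)\le W(x,D_x)/\theta$. Also $p\{x:y\in D_x\}\le1/\theta$ for every $y$, because $\sum_xp(x)r(x,y)=1$. Draw $k=\lfloor\theta/20\rfloor\ge12$ independent states $x_1,\dots,x_k$ from $p$, and set
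$$\Psi=\sum_jW(x_j,D_{x_j})-\sum_{j\ne l}\Big(W(x_j,D_{x_j}\cap D_{x_l})+9\,W(x_l,D_{x_j})\Big).$$
The two preceding bounds give $\mathbb E\Psi\ge k\alpha-10k^2\alpha/\theta\ge k\alpha/2$. Each term of $\Psi$ depends on at most two draws. The method of conditional expectations therefore finds states with $\Psi\ge k\alpha/2$ in deterministic polynomial time.

Let $E_j=D_{x_j}\setminus\bigcup_{l\ne j}D_{x_l}$, and put
$$s_+=\sum_jW(x_j,E_j),\qquad s_-=\sum_{j\ne l}W(x_l,E_j).$$
Then $s_+-9s_-\ge\Psi\ge k\alpha/2$. Let $K=\{x_1,\dots,x_k\}$ and $k'=|K|$. The set $E_j$ is empty whenever $x_j$ is repeated, so $s_+>0$ implies $k'\ge2$. The nonempty sets $E_j$ and the complement of their union form a partition $\mathcal D$ with at most $k'+1$ parts.

Now let $X$ be uniform on $K$. The event $Y\in\bigcup_jE_j$ has probability at least $s_+/k'$. Conditionally on it, guessing $x_j$ when $Y\in E_j$ fails with probability at most $s_-/(s_++s_-)\le1/10$. By Fano's inequality, the conditional entropy of $X$ given $\mathcal D(Y)$ on this event is at most $h(0.1)+0.1\ln k'\le0.6\ln k'$. Thus (4) gives
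$$I\big(X;\mathcal D(Y)\big)\ge0.4\,s_+\frac{\ln k'}{k'}\ge0.4\,s_+\frac{\ln k}{k}\ge0.2\,\alpha\ln k=\Omega(C/\Lambda).$$
The second inequality holds because $2\le k'\le k$ and $k\ge4$.

*Case 2: pairs with $r<256$ contribute at least $I_0/2$ to (5).*

Since $\phi(r)\le(r-1)^2$, some $x$ satisfies
$$\sum_{y:\,r(x,y)<256}q(y)\,\big(r(x,y)-1\big)^2\ge I_0/2 .$$
Terms with $|r-1|<\sqrt{I_0}/2$ contribute at most $I_0/4$. Group the others by the sign of $r-1$ and the dyadic interval containing $|r-1|$. There are $O(\Lambda)$ groups. Hence there are $\lambda\in(0,256)$ and a set $D$, equal to $\{y:r(x,y)\ge1+\lambda\}$ or to $\{y:r(x,y)\le1-\lambda\}$, with $\lambda^2q(D)=\Omega(C/\Lambda)$.

Because $q$ is an average of rows, there is a state $x'$ with $W(x',D)\le q(D)$ in the first case, and with $W(x',D)\ge q(D)$ in the second. Put $\gamma=W(x,D)$ and $\gamma'=W(x',D)$. Take $K=\{x,x'\}$ and $\mathcal D=\{D,[n]\setminus D\}$, and let $X$ be uniform on $K$. Applying Pinsker's inequality to the term of (4) for $D$ gives
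$$I\big(X;\mathcal D(Y)\big)\ge\frac{(\gamma-\gamma')^2}{4(\gamma+\gamma')}\ge\frac{\lambda^2q(D)}{4(2+\lambda)}=\Omega(C/\Lambda).$$
The second inequality holds because $(\gamma-\gamma')^2/(\gamma+\gamma')$ increases in its larger argument and decreases in its smaller one.

*The algorithm.* It builds the code of Case 1 for every threshold. It also builds the code of Case 2 for every pair $x,x'$ and every upper or lower level set of $r(x,\cdot)$. This gives polynomially many candidates. It applies Lemma 3 to each, evaluates the effective information to polynomially many bits, and returns the best partition. The last assertion of the theorem follows from (2). $\blacksquare$

## Appendix C. Proofs for Section 4

### C.1 Hashed Chains

**Proof of Lemma 7.** Fix $j$ and $S$ with $|S|\le R_j$. A given value is taken more than $2R_j/T_j$ times with probability at most $e^{-R_j/(3T_j)}\le G^{-6}$. Each index $i$ therefore fails with probability at most $G^{-5}$, independently of the others. The probability that at least $M/G^2=G^3$ indices fail is at most
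$$\binom{G^5}{G^3}G^{-5G^3}\le(eG^{-3})^{G^3}\le G^{-G^3}.$$
For large $G$ we have $R_j\le G^2$, so there are at most $G(G+1)^{G^2}$ pairs $(j,S)$. A union bound finishes the proof. $\blacksquare$

**Proof of Proposition 8.** Let $\pi$ have $k$ blocks, and put $t=\ln T\ge\ln3$.

Suppose first that $k>G^2$. At most $G$ blocks contain a non-uniform row. The average row of each such block has relative entropy at most $\ln G$ from the uniform distribution. By (3) and data processing, $\mathrm{EI}(W^0,\pi)\le G\ln G/k\le1$.

Now let $k\le G^2$. A step from a state outside $\mathcal X$ can be generated by drawing $J$, setting $U=\bot$, drawing $(i,z)$ uniformly from $[M]\times[T_J]$, and moving to a uniform state with label $(J,i,z)$. Then $J$ is independent of $A$, so
$$\mathrm{EI}(W^0,\pi)\le\sum_jw_jI_j,\qquad I_j=I(A;A'\mid J=j)\le\ln k. \tag{6}$$

Fix $j$ and condition on $J=j$. For a block $B$, let $f_B(i,z)$ be the fraction of the states labelled $(j,i,z)$ that lie in $B$. Let $\bar f_B$ be its average over $(i,z)$. Then $P(A'=B\mid U=\bot)=\bar f_B$, and for a view $v$,
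$$P(A'=B\mid U=v)=\hat f_B(v):=\frac1M\sum_if_B\big(i,g_{j,i}(v)\big)\le T_j\bar f_B .$$

Put $m_B=2\bar f_B+G^{-2}$, so that $\sum_Bm_B\le3$. For $|S|\le R_j$, balance gives
$$\sum_{v\in S}\hat f_B(v)\le\frac1M\cdot\frac{2R_j}{T_j}\sum_{i,z}f_B(i,z)+\frac{R_j}{G^2}=R_jm_B. \tag{7}$$
The set $S_B=\{v:\hat f_B(v)>m_B\}$ has fewer than $R_j$ elements, since any $R_j$ of its elements would contradict (7). Thus (7) also applies to $S_B$.

By data processing, $I_j\le I(U;A')$. Apply (3) with $\rho$ proportional to $(m_B)_B$. The ratio $P(A'=B\mid U)/m_B$ is at most $T_j$ when $U\in S_B$, and at most $1$ otherwise. Hence
$$I_j\le\ln3+P(U\in S_{A'})\ln T_j .$$

Call a view *heavy* if its probability exceeds $1/(LR_j)$. There are at most $LR_j$ heavy views. Each state is the present state with probability at most $1/k$, so spreadness gives
$$P(U\text{ is heavy})\le\frac1L+\frac{T_j^2}k .$$
For the remaining views, (7) gives
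$$P(U\text{ is not heavy},\ U\in S_{A'})\le\frac1{LR_j}\sum_B\sum_{v\in S_B}\hat f_B(v)\le\frac3L .$$
Consequently
$$I_j\le\ln3+\Big(\frac4L+\frac{T_j^2}{k}\Big)\ln T_j. \tag{8}$$

We have $w_j\ln T_j\le2t$. By (8), the scales with $T_j^3\le k$ contribute at most $\ln3+2t\big(4+\sum_j1/T_j\big)\le11t$ to (6). If any scales remain, let $j_0$ be the first of them. Then $\ln k<3\cdot2^{j_0}t$ and $\sum_{j\ge j_0}w_j\le4\cdot2^{-j_0}$, so these scales contribute at most $12t$. $\blacksquare$

**Proof of Theorem 10.** The upper bound follows from Theorem 4.

For the lower bound, take $L$ large, $T=2^{2^L}$ and $G=T_L^2$. Then $\ln\ln n=\Theta(L)$. Let $\mathcal X=\mathcal V_j=[G]$, with each $V_j$ the identity matrix. For large $L$ we have $L\lceil20\ln G\rceil\le T$, and hence $LR_j\le T_j^2\le G$. The system is therefore spread. Choose balanced functions by Lemma 7. Proposition 8 gives $\mathrm{EI}^*(W^0)\le23\ln T$.

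If $X$ is uniform on a set of $R_j$ inputs, balance implies
$$\frac1M\sum_iH\big(g_{j,i}(X)\big)\ge(1-G^{-2})\ln(T_j/2)\ge\tfrac12\ln T_j .$$
The uniform distribution on $\mathcal X$ is a mixture of such distributions, so by concavity it satisfies the same bound. For $X$ uniform on $\mathcal X$, the next state determines its label, and thus
$$C(W^0)\ge I(X;Y)\ge\sum_j\frac{w_j}M\sum_iH\big(g_{j,i}(X)\big)\ge\tfrac12L\ln T.\qquad\blacksquare$$

### C.2 The Reduction

**Proof of Lemma 11.** Let $\eta_i=H(Z_i\mid Z_{<i})$. The sequence is exchangeable, so
$$\eta_i-\eta_{i+1}=I(Z_i;Z_{i+1}\mid Z_{<i}).$$
Given $Z_{<i}$, the vertices $Z_i$ and $Z_{i+1}$ have the same distribution and are adjacent with probability one. By Theorem A.1, independent draws from that distribution are adjacent with probability at most $1-1/\omega$. Data processing for relative entropy gives
$$\eta_i-\eta_{i+1}\ge-\ln(1-1/\omega)\ge1/\omega .$$
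It follows that $\eta_a\le H(Z_1,\dots,Z_a)/a$, and that $\eta_i\le\eta_a-(i-a)/\omega$ for $i>a$. Substitute these bounds into
$$\ln(b!\,|\mathcal F|)=H(Z_1,\dots,Z_a)+\sum_{i=a+1}^b\eta_i.\qquad\blacksquare$$

The next lemma supplies the entropy bound needed to apply Lemma 11. An *$a$-view* of a set is a uniformly random ordered tuple of $a$ distinct elements of it.

**Lemma C.1.** *In the setting of Lemma 11, suppose the graph has at most $N$ vertices. Let $S$ be a set of $a$-tuples of vertices such that, for each member of $\mathcal F$, its $a$-view lies in $S$ with probability greater than $1/L$. Then*
$$H(Z_1,\dots,Z_a)\le\ln|S|+\ln(a+1)+2\sqrt{aL}\,\ln(aN).$$

**Proof.** Fix a member of $\mathcal F$, and let $d$ be the Hamming distance from its $a$-view to $S$. Reveal the entries of the view in order. For two possible values of the next entry, exchanging those values is a bijection between the completions, and it changes at most two entries. The increments of the Doob martingale of $d$ are therefore at most $2$ in absolute value, so $\operatorname{Var}d\le4a$. Since $P(d=0)>1/L$, we obtain $\mathbb Ed\le2\sqrt{aL}$. The same bound on the mean holds when the member is random.

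The tuple $(Z_1,\dots,Z_a)$ is determined by a nearest element of $S$, the number $d\in\{0,\dots,a\}$, and $d$ corrections. Each correction consists of a position and a vertex, so it has at most $aN$ possible values. The chain rule gives the claim. $\blacksquare$

**Proof of Proposition 12.** Asymptotic statements refer to $m\to\infty$ with $\delta$ fixed.

*Construction.* Apply Theorem A.2. By repeating all clauses equally often, we may assume $\kappa\ge m$. Form the graph of Karp (1972): its vertices are the occurrences of literals, and two are adjacent if they lie in different clauses and are not negations of each other. It has at most $3\kappa$ vertices. Its clique number is $\kappa$ in the satisfiable case, and at most $(1-\varepsilon_0)\kappa$ otherwise. Set
$$b=\lceil\kappa^{1-\delta}\rceil,\qquad a=\lceil\kappa^{1-4\delta}\rceil,\qquad L=\lfloor\delta\log_2\kappa\rfloor,\qquad a_j=2^ja,$$
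$$T=2\kappa^a,\qquad G=(3\kappa)^b,\qquad k_0=2^{\lfloor\varepsilon_0b^2/(3\kappa)\rfloor}.$$
Then $T_j=2^{2^j}\kappa^{a_j}$ and $a_L\le2\kappa^{1-3\delta}=o(b)$. Also $\ln k_0=\Theta(\kappa^{1-2\delta})$. For large $m$ it follows that
$$T_L^2\le k_0\le\binom\kappa b\le G .$$

Include each $b$-clique in $\mathcal X$ independently with probability $k_0/\binom\kappa b$. Let $\mathcal V_j$ be the set of all $a_j$-tuples of vertices, and let $V_j(x,\cdot)$ be the distribution of the $a_j$-view of $x$. Choose the functions $g_{j,i}$ independently and uniformly at random, and output the hashed chain.

We have $\ln n=\Theta(b\ln\kappa)=o(m)$, and the construction takes time polynomial in $n$. For large $m$ we have $\ln n\le\kappa$, which gives the stated lower bounds on $L$ and $\ln T$. Finally, $\ln T/\ln n=O(a/b)=o(1)$.

*Unsatisfiable case.* By Lemma 7 and Proposition 8, it suffices to show that the view system is spread with probability $1-o(1)$.

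Fix $j$ and $S\subseteq\mathcal V_j$ with $|S|\le LR_j$. Let $\mathcal F$ consist of all $b$-cliques of the graph, sampled or not, whose $a_j$-view lies in $S$ with probability greater than $1/L$. We may assume $\mathcal F$ is nonempty. We have
$$\ln|S|\le a_j\ln\kappa+2^j\ln2+O(\ln\kappa).$$
Since $a\ge\kappa^{0.6}$, Lemma C.1 gives $H(Z_1,\dots,Z_{a_j})/a_j\le\ln\kappa+\kappa^{-1/4}$ for large $m$, uniformly in $j$ and $S$. By Lemma 11,
$$\ln(b!\,|\mathcal F|)\le b\ln\kappa+b\kappa^{-1/4}-\frac{(b-a_j)^2}{2(1-\varepsilon_0)\kappa}\le b\ln\kappa-\big(1+\varepsilon_0-o(1)\big)\frac{b^2}{2\kappa}.$$
The last step uses $a_j=o(b)$ and $\kappa^{-1/4}=o(b/\kappa)$. On the other hand,
$$\ln\Big(b!\binom\kappa b\Big)=b\ln\kappa+\sum_{i<b}\ln\Big(1-\frac i\kappa\Big)=b\ln\kappa-\big(1+o(1)\big)\frac{b^2}{2\kappa}.$$
Therefore $|\mathcal F|/\binom\kappa b\le e^{-\varepsilon_0b^2/(3\kappa)}\le1/k_0$.

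The expected number of sampled members of $\mathcal F$ is thus at most one. The probability that at least $T_j^2$ are sampled is at most $1/(T_j^2)!\le2^{1-T_j^2}$. The number of choices of $S$ is at most $(G+1)^{LR_j}=\exp(T_j\,\kappa^{O(1)})$, while $T_j\ge\kappa^a$ exceeds every fixed power of $\kappa$. A union bound over $j$ and $S$ proves spreadness.

*Satisfiable case.* Fix a clique $Q$ of size $\kappa$, and let $K$ be the set of sampled $b$-subsets of $Q$. Let $Q_j$ be the set of $a_j$-tuples of distinct vertices of $Q$, so that $|Q_j|\le T_j/4$. The following statements hold simultaneously with probability $1-o(1)$.

(i) $|K|\ge k_0/2$. This is the Chernoff bound, since $\mathbb E|K|=k_0$.

(ii) For every $j$, each $v\in Q_j$ is contained in at most $2\mu_j$ members of $K$, where $\mu_j=k_0(b/\kappa)^{a_j}$. Indeed, the expected number is at most $\mu_j$, and $\mu_j\ge T_L$. The total failure probability is at most $LT_Le^{-T_L/3}$.

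(iii) For every $j$ and $v\in Q_j$, at least half of the indices $i$ give $v$ a hash value shared with no other element of $Q_j$. Each index fails with probability at most $1/4$. By Hoeffding's inequality, the total failure probability is at most $LT_Le^{-M/8}$.

For $v\in Q_j$, let $E_{j,v}$ consist of the states labelled $(j,i,z)$ such that $v$ is the only element of $Q_j$ mapped to $z$ by $g_{j,i}$. These sets are disjoint, and there are at most $LT_L\le|K|$ of them. Together with the complement of their union, they form a partition $\mathcal D$.

Let $X$ be uniform on $K$. Given $J=j$, the view $U$ lies in $Q_j$, and by (iii) we have $Y\in E_{j,U}$ with probability at least $1/2$. Conversely, $Y\in E_{j,v}$ implies $U=v$, and hence that $X$ contains $v$. By (i) and (ii),
$$\ln|K|-H(X\mid Y\in E_{j,v})\ge a_j\ln(\kappa/b)-\ln4\ge\tfrac\delta2\,a_j\ln\kappa .$$
Equation (4) now gives
$$I\big(X;\mathcal D(Y)\big)\ge\sum_j\frac{w_j}2\cdot\frac\delta2\,a_j\ln\kappa\ge\frac\delta4\,La\ln\kappa\ge\frac\delta5\,L\ln T .$$
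Lemma 3 completes the proof. $\blacksquare$

### C.3 Removing Emergence

**Proof of Proposition 13.** Let $u$ be the uniform distribution on $[n]$. Generate a step of $W$ with an independent coin $F$: the chain stays in place with probability $\beta$ and otherwise follows $W^0$. Put
$$d_*=\beta\ln n-h(\beta),\qquad e_x=\mathrm{KL}(W_x\|u)-d_*,\qquad e_{\rm tot}=\sum_xe_x .$$
Expanding $H(F,Y\mid X=x)$ in both orders gives
$$e_x=(1-\beta)\,\mathrm{KL}(W^0_x\|u)+H(F\mid Y,X=x)\ge0 .$$
If $W^0_x$ is uniform, checking whether $Y=x$ predicts $F$ with error at most $1/n$, so $e_x\le h(1/n)$. For the other rows, $e_x\le\ln n+1$. Thus $e_{\rm tot}\le n^{0.02}$ for large $n$.

*Part 1.* The assumptions imply $|n\,(uW)(y)-1|\le n^{-0.98}$ for every $y$. Relative entropy is at most the $\chi^2$-divergence, so $\mathrm{KL}(uW\|u)\le n^{-1.96}$. By (3),
$$d_*+\frac{e_{\rm tot}}n-n^{-1.96}\le\mathrm{EI}(W)\le d_*+\frac{e_{\rm tot}}n. \tag{9}$$
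Part 1 follows, since $h(\beta)\le\ln2$.

*Part 2.* Let $\pi$ have $k$ blocks. The coin is independent of $A$, so
$$I(A;A'\mid F)-\ln2\le\mathrm{EI}(W,\pi)\le I(A;A'\mid F)=\beta\ln k+(1-\beta)\,\mathrm{EI}(W^0,\pi). \tag{10}$$
Apply the lower bound to an optimal partition for $W^0$.

*Part 3.* Let $\pi$ have $k<n$ blocks, of which $k_2\ge1$ are not singletons. Let $W_B$ be the average of the rows in a block $B$. If $|B|\ge2$ and $x\in B$, then
$$W_x(x)-W_B(x)\ge\beta/2-n^{-0.99}\ge\beta/4 .$$
Pinsker's inequality gives $\mathrm{KL}(W_x\|W_B)\ge\beta^2/8$. For every block, (3) gives
$$\mathrm{KL}(W_B\|u)=\frac1{|B|}\sum_{x\in B}\big(d_*+e_x-\mathrm{KL}(W_x\|W_B)\big).$$
Apply (3) to $I(A;A')$ with $\rho(B)=|B|/n$, and use data processing and $e_x\ge0$. This yields
$$\mathrm{EI}(W,\pi)\le d_*+\frac{e_{\rm tot}-k_2\beta^2/8}{k}-\mathrm{KL}(P_{A'}\|\rho). \tag{11}$$
In each of the following three ranges, we show that $\mathrm{EI}(W,\pi)$ is below the lower bound in (9). Recall that $\beta\ge2/\ln n$ and that $n$ is large.

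(a) *$k\ge(1-n^{-0.03})n$.* Here $e_{\rm tot}/k\le e_{\rm tot}/n+n^{-0.01}/k$. By (11),
$$\mathrm{EI}(W,\pi)\le d_*+\frac{e_{\rm tot}}n-\frac{\beta^2}{16n},$$
which suffices.

(b) *$\sqrt n\le k<(1-n^{-0.03})n$.* Here $e_{\rm tot}/k\le n^{-0.48}$. If $k_2\ge k/2$, then (11) is at most $d_*+n^{-0.48}-\beta^2/16$, which suffices.

Otherwise, let $S$ be the union of the singleton blocks, so that $|S|\ge k/2$. The present state lies in $S$ with probability $|S|/k$. It has a non-uniform row in $W^0$ with probability at most $n^{0.01}/k$. Therefore
$$P(Y\in S)-\frac{|S|}n\ge\beta\,\frac{|S|}k\Big(1-\frac kn\Big)-\frac{n^{0.01}}k\ge n^{-0.04}.$$
Pinsker's inequality gives $\mathrm{KL}(P_{A'}\|\rho)\ge2n^{-0.08}$. Thus (11) is at most $d_*+n^{-0.48}-2n^{-0.08}$, which again suffices.

(c) *$k<\sqrt n$.* By (10) and the hypothesis of part 3,
$$\mathrm{EI}(W,\pi)\le\tfrac12\beta\ln n+\mathrm{EI}^*(W^0)\le\beta\ln n-1\le d_*-0.3 .$$

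No partition therefore improves on the singletons. $\blacksquare$

**Proof of Theorem 14.** Choose a rational $\delta>0$ with $\delta\le\min\{\varepsilon/4,1/10\}$. Apply Proposition 12 to a formula with $m$ clauses, and put $t=\ln T$.

The resulting chain has at most $G\le n^{0.01}$ non-uniform rows, and its entries are at most $T_L/n\le n^{-0.99}$. Choose a rational $\beta$ with $O(\log n)$ bits such that $48t\le\beta\ln n\le49t$. Since $t=o(\ln n)$, Proposition 13 applies to $W=\beta\,\mathrm{Id}+(1-\beta)W^0$ for large $m$. Its first part gives
$$(\ln n)^{1-\varepsilon}\le47t\le\mathrm{EI}(W)\le50t .$$

The following holds with probability $1-o(1)$. If the formula is unsatisfiable, then $2\,\mathrm{EI}^*(W^0)+2\le48t$, so $\mathrm{EI}^*(W)=\mathrm{EI}(W)$. If it is satisfiable, then
$$\mathrm{EI}^*(W)\ge\frac{\delta Lt}{30}-1\ge\frac{\delta^2}{2000}\,(\ln\ln n)\,\mathrm{EI}(W).$$

The chain $W$ has a description of length polynomial in $n=2^{o(m)}$. A polynomial-time algorithm distinguishing the two cases would therefore decide satisfiability with bounded error in time $2^{o(m)}$, contradicting rETH. $\blacksquare$
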